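\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Int}{Int}

\begin{document}

\title{Hidden strong convexity of multiobjective problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strongly convex problems are known to be simplicial under an assumption on the ranks of the differentials. We ask which problems become strongly convex after a change of variables and an increasing rescaling of each objective. Under the rank assumption, it is necessary that every Karush--Kuhn--Tucker point satisfy the classical second-order sufficient condition. We show that this pointwise condition is also sufficient for smooth coercive problems with at most three objectives, in any number of variables. The number three is sharp. For every $m\geq4$ and $n\geq m-1$, we construct a problem with $m$ objectives and $n$ variables which satisfies the condition, but which no continuous parametrization makes even quasiconvex. Nevertheless, the condition implies $C^\infty$ simpliciality for any number of objectives. We also give an application to generic linear perturbations.
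\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $m,n$ be positive integers and $M=\{1,\ldots,m\}$. The word \emph{smooth} means $C^\infty$. Inequalities between vectors are understood componentwise, $e_1,\ldots,e_m$ is the standard basis of $\R^m$, and $\one=(1,\ldots,1)$.

For a mapping $f=(f_1,\ldots,f_m)$ into $\R^m$, a point $x$ is a \emph{Pareto optimum} if $f(x')\leq f(x)$ implies $f(x')=f(x)$. These points form the \emph{Pareto set} $X^*(f)$. A \emph{local} Pareto optimum is a Pareto optimum of the restriction of $f$ to a neighborhood of the point. For $\emptyset\neq I\subset M$, set $f_I=(f_i)_{i\in I}$ and
\[
A=\Big\{w\in\R^m\ \Big|\ \sum_iw_i=1\Big\},\quad
\Delta=\{w\in A\mid w\geq0\},\quad
\Delta_I=\{w\in\Delta\mid w_i=0\ (i\notin I)\}.
\]
The problem of minimizing $f:\R^n\to\R^m$ is \emph{$C^r$ simplicial} if there is a $C^r$ embedding $\Phi:\Delta\to\R^n$ such that $\Phi(\Delta_I)=X^*(f_I)$ for all $I$ and $f\circ\Phi$ is also a $C^r$ embedding. A mapping $f$ on a convex set is \emph{strongly convex} if all the functions $f_i-\frac{\alpha}{2}\norm{x}^2$ are convex for some $\alpha>0$. It satisfies the \emph{rank assumption} if $\rank df_x=m-1$ on $X^*(f)$.

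The following is due to Hamada, Hayano, Ichiki, Kabata and Teramoto for $r\geq2$, and to Hamada and Ichiki for $r=1$.

\begin{theorem}[\cite{HHIKT,HI}]\label{thm:known}
If a strongly convex $C^r$ mapping $f:\R^n\to\R^m$ $(1\leq r\leq\infty)$ satisfies the rank assumption, then the problem of minimizing $f$ is $C^{r-1}$ simplicial.
\end{theorem}

Later work treats non-differentiable objectives \cite{MHI} and the size of the set of non-simplicial linear perturbations \cite{Ichiki}, again for strongly convex mappings. However, strong convexity depends on the coordinates and on the scale of each objective, whereas simpliciality does not. Indeed, several practical problems are handled in \cite{HHIKT} by first transforming them into strongly convex ones. Thus, the scope of the theory depends on which problems admit such a transformation.

\begin{definition}
A \emph{reparametrization} of a smooth mapping $f:\R^n\to\R^m$ is a mapping
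\[
(h_1\circ f_1\circ\varphi,\ldots,h_m\circ f_m\circ\varphi):\Omega\to\R^m,
\]
where $\Omega\subset\R^n$ is convex and open, $\varphi$ is a smooth diffeomorphism of $\Omega$ onto $\R^n$, and each $h_i:\R\to\R$ is smooth with $h_i'>0$.
\end{definition}

We call $(x,w)\in\R^n\times\Delta$ a \emph{KKT pair} of $f$, and $x$ a \emph{KKT point}, if $\sum_iw_i(df_i)_x=0$. Every Pareto optimum is a KKT point. We call $f$ \emph{coercive} if every $f_i(x)$ tends to $\infty$ as $\norm{x}\to\infty$.

\begin{definition}
A smooth coercive mapping $f:\R^n\to\R^m$ is \emph{definite} if every KKT pair $(x,w)$ satisfies the following.
\begin{enumerate}
\item[(D1)] $\rank df_x=m-1$.
\item[(D2)] The form $H(x,w)=\sum_iw_i\Hess f_i(x)$ is positive definite on the subspace $\bigcap_{w_i>0}\Ker(df_i)_x$.
\end{enumerate}
\end{definition}

Conditions of this kind were introduced by Smale and Wan as tests for local Pareto optimality \cite{Smale,Wan}. They involve only the $2$-jet of $f$ at its KKT points. Our main result is that, for up to three objectives, they force global strong convexity in suitable coordinates.

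\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R^m$ be a smooth coercive mapping, where $m\leq3$. Then, the following are equivalent.
\begin{enumerate}
\item The mapping $f$ is definite.
\item Some reparametrization of $f$ is strongly convex and satisfies the rank assumption.
\end{enumerate}
\end{theorem}

With four objectives, there is a global obstruction. It survives small perturbations and the addition of variables.

\begin{theorem}\label{thm:four}
For any $m\geq4$ and $n\geq m-1$, there exist a definite mapping $f:\R^n\to\R^m$ and $\delta>0$ with the following property. Let $\widetilde f:\R^n\to\R^m$ satisfy $\sup\|\widetilde f-f\|<\delta$, and let $\varphi$ be a continuous surjection onto $\R^n$ from a convex subset of any Euclidean space. Then, one of the four sets $\{\widetilde f_i\circ\varphi\leq0\}$ $(1\leq i\leq4)$ is not convex. In particular, no reparametrization of $f$ is convex.
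\end{theorem}

Since (D1) forces $n\geq m-1$, these two theorems decide the equivalence for all possible pairs $(n,m)$.

The case $m=1$ of Theorem~\ref{thm:main} is known. It follows from the global Morse lemma, for which we refer to Boumal, Criscitiello and Rebjock \cite[Theorems~1.1 and~3.3]{BCR} (see also \cite{GSW}). Applied to several objectives, that lemma gives a different coordinate system for each of them. Mappings whose components become convex under one common diffeomorphism motivated the notion of invexity \cite{Hanson,Craven81,HM}; the relations between the two classes are surveyed in \cite{Craven99}. Such a diffeomorphism is also the hypothesis of recent complexity results under ``hidden convexity'' \cite{FHH}. To our knowledge, no criterion like Theorem~\ref{thm:main} was known for $m=2$ or $m=3$.

The first step of the proof works for any $m$ and gives the following. By Theorem~\ref{thm:four}, it covers problems which cannot be reparametrized so as to satisfy the hypothesis of Theorem~\ref{thm:known}.

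\begin{theorem}\label{thm:simplicial}
If $f:\R^n\to\R^m$ is definite, then the problem of minimizing $f$ is $C^\infty$ simplicial, and $X^*(f_I)$ is the set of KKT points of $f_I$ for every non-empty $I\subset M$.
\end{theorem}

Finally, in the range of dimensions considered in \cite{HHIKT,HI}, definiteness generically means only that there are no spurious KKT points. Let $\mathcal L(\R^n,\R^m)$ denote the space of linear mappings.

\begin{theorem}\label{thm:generic}
Let $f:\R^n\to\R^m$ be a smooth mapping such that $f_i(x)/\norm{x}\to\infty$ as $\norm{x}\to\infty$ for every $i$. Suppose that $n-2m+4>0$. Then, for Lebesgue almost every $\pi\in\mathcal L(\R^n,\R^m)$, the following are equivalent.
\begin{enumerate}
\item For every non-empty $I\subset M$, each KKT point of $(f+\pi)_I$ is a local Pareto optimum of $(f+\pi)_I$.
\item The mapping $f+\pi$ is definite.
\end{enumerate}
If $m\leq3$, they are also equivalent to the existence of a strongly convex reparametrization of $f+\pi$.
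\end{theorem}

Section~\ref{sec:examples} contains examples and remarks. In Section~\ref{sec:pre}, we prove Theorem~\ref{thm:simplicial} and obtain a normal form near the Pareto set. In Section~\ref{sec:main}, Theorem~\ref{thm:main} is reduced to a statement about three functions on a triangle (Proposition~\ref{prop:chart}). That statement is the core of the paper, and it is proved in Sections~\ref{sec:triples} and~\ref{sec:chart}. Theorems~\ref{thm:four} and~\ref{thm:generic} are proved in Sections~\ref{sec:four} and~\ref{sec:generic}, respectively.

\section{Examples of definite mappings and remarks on Theorem~\ref{thm:main}}\label{sec:examples}

\begin{example}
Let $p_1,\ldots,p_m\in\R^n$ be affinely independent, let $S$ be their convex hull, and let $\nu(x)$ be the point of $S$ nearest to $x$. Take any smooth coercive functions $f_i$ such that $f_i(x)=\norm{x-p_i}^2$ near $S$ and $(df_i)_x(x-\nu(x))>0$ for $x\notin S$. There are no KKT points outside $S$, so $f$ is definite. The level sets of the $f_i$ may oscillate independently of one another. If $m\leq3$, a single diffeomorphism makes all of them convex.
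\end{example}

\begin{example}
The functions $h_i$ cannot be omitted. The mapping
\[
f(x)=\big(\log(1+x^2),\ \log(1+(x-10)^2)\big)
\]
on $\R$ is definite. Since $f_1+f_2$ has a strict local maximum at $x=5$, no change of the variable alone makes both components convex.
\end{example}

\begin{remark}\label{rem:invariance}
Conditions (D1) and (D2) are invariant under reparametrization. Indeed, the Hessian of a function at a critical point does not depend on coordinates. Composition with the $h_i$ multiplies the weights by positive numbers. Up to a positive factor, it changes $H(x,w)$ by a combination of the forms $(df_i)^2$ with $w_i>0$, and these vanish on the subspace in (D2).
\end{remark}

\begin{remark}
For a definite mapping $(f_1,f_2,f_3)$, Theorem~\ref{thm:main} turns the problem of minimizing $f_1$ subject to $f_2\leq b_2$ and $f_3\leq b_3$ into a convex program, by a transformation independent of $b_2$ and $b_3$. The set $\Omega$ that we construct is bounded. We do not assert that one can take $\Omega=\R^n$.
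\end{remark}

\section{Preliminaries and proof of Theorem~\ref{thm:simplicial}}\label{sec:pre}

We repeatedly use the following form of Finsler's lemma.

\begin{lemma}\label{lem:finsler}
Let $a,b$ be continuous functions on a compact space such that $b\geq0$, and $a>0$ on $\{b=0\}$. Then, $a+\lambda b>0$ for all large $\lambda$.
\end{lemma}

\begin{proof}
The open sets $\{a+\lambda b>0\}$ increase with $\lambda$ and cover the space.
\end{proof}

We say that $f$ is \emph{normalized} if $H(x,w)$ is positive definite on all of $\R^n$ for every KKT pair. Convex rescalings such as the next one are classical; for Pareto fronts, see \cite{Li}.

\begin{lemma}\label{lem:normalize}
If $f$ is definite, there is a smooth function $h:\R\to\R$ with $h'>0$ such that $(h\circ f_1,\ldots,h\circ f_m)$ is definite and normalized.
\end{lemma}

\begin{proof}
For each $t$, the KKT pairs with $\min_if_i(x)\leq t$ form a compact set. By (D2) and Lemma~\ref{lem:finsler}, there is a smooth, positive, non-decreasing function $\kappa$ such that $H(x,w)+\kappa(t)\sum_iw_i(df_i)_x^2$ is positive definite for these pairs. Take $h$ with $h'>0$ and $h''=\kappa h'$. Then, $h\circ f_i$ is coercive, and
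\[
\Hess(h\circ f_i)=h'(f_i)\big(\Hess f_i+\kappa(f_i)(df_i)^2\big).
\]
The assertion follows from this formula and Remark~\ref{rem:invariance}.
\end{proof}

Apart from the uniqueness of the critical point, the next lemma is obtained as in \cite[Section~3]{HHIKT}.

\begin{lemma}\label{lem:xstar}
Let $f$ be definite and normalized. For each $w\in\Delta$, the function $\sum_iw_if_i$ has exactly one critical point $x^*(w)$, which is its minimizer. The mapping $x^*$ extends smoothly to a neighborhood of $\Delta$ in $A$, on which $y=f\circ x^*$ satisfies
\begin{equation}\label{eq:y}
\sum_iw_i\,dy_i=0,\qquad \sum_idw_i(v)\,dy_i(v)<0\quad\text{for all tangent vectors }v\neq0.
\end{equation}
Both $x^*$ and $y$ are embeddings of $\Delta$.
\end{lemma}

\begin{proof}
The function $\sum_iw_if_i$ is coercive, and all its critical points are non-degenerate local minima. Their basins under the negative gradient flow are disjoint open sets covering $\R^n$. Hence, there is exactly one critical point. By the implicit function theorem, $x^*$ extends to a smooth solution of $\sum_iw_i(df_i)_{x^*(w)}=0$ near $\Delta$. This gives the equality in \eqref{eq:y}.

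Set $\dot x=dx^*(v)$. Differentiation gives $H(\dot x,\cdot)+\sum_iv_i\,df_i=0$, and therefore $\sum_iv_i\,dy_i(v)=-H(\dot x,\dot x)$. If $w\in\Delta$ and $\dot x=0$, then $v$ is a multiple of $w$ by (D1), and $v=0$ because $\sum_iv_i=0$. This proves the inequality on $\Delta$, and hence near $\Delta$. It also shows that $x^*$ and $y$ are immersions. Finally, if $y(w)=y(w')$ with $w,w'\in\Delta$, then $x^*(w)=x^*(w')$ by the uniqueness of the minimizer, and $w=w'$ by (D1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplicial}]
By Lemma~\ref{lem:normalize}, we may assume that $f$ is normalized. The set of KKT points of $f_I$ is $x^*(\Delta_I)$, and it contains $X^*(f_I)$. Each of its points is the unique minimizer of a weighted sum of the $f_i$ $(i\in I)$, and so belongs to $X^*(f_I)$. Thus, we can take $\Phi=x^*$.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $f$ be definite and normalized. There is a chart $(w,\xi)$ on a neighborhood of $X^*(f)$, with values in $A\times\R^{n-m+1}$, in which
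\[
X^*(f)=\Delta\times\{0\},\qquad f(w,\xi)=y(w)+\norm{\xi}^2\one.
\]
\end{lemma}

\begin{proof}
Set $z=(f_1-f_m,\ldots,f_{m-1}-f_m)$. The mapping $z\circ x^*$ is an immersion along $\Delta$, because $dy_w$ is injective with image $w^\perp$ and $\one\notin w^\perp$. It is injective on $\Delta$, because two Pareto optimal values cannot differ by a non-zero multiple of $\one$. Hence, it maps a convex neighborhood $\Delta'$ of $\Delta$ diffeomorphically onto an open subset of $\R^{m-1}$. Near $X^*(f)$, set $w(x)=(z\circ x^*)^{-1}(z(x))$. This is a submersion with section $x^*$.

Since $\Delta'$ is contractible, the bundle $\Ker dw$ is trivial along this section. Choose linear mappings $L(w):\R^n\to\R^{n-m+1}$, smooth in $w$, which are isomorphisms on its fibers. Then, $w$ and $\xi=L(w)(x-x^*(w))$ form a chart near $X^*(f)$. By construction,
\[
f=y(w)+\tau\one,\qquad\text{where }\tau=\sum_iw_i\big(f_i-y_i(w)\big).
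\]
For fixed $w$ near $\Delta$, the function $\tau$ has a non-degenerate minimum with value $0$ at $\xi=0$. By Taylor's formula, $\tau=\xi^TQ(w,\xi)\xi$, where $Q$ is smooth, symmetric and positive definite near $\Delta\times\{0\}$. It remains to replace $\xi$ by $Q^{1/2}\xi$.
\end{proof}

\begin{remark}\label{rem:local}
In the chart $(z,\xi)$, the $f_i$ differ by linear functions. Hence, at $x^*(w)$, each has the same Hessian as $\sum_iw_if_i$, which is positive definite. Thus, for any $m$, all objectives have positive definite Hessians in one chart containing the entire Pareto set. However, the Pareto set need not be convex in this chart.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

A smooth function $g$ on an open subset of an affine space is said to be \emph{level-convex} at $x$ if $\Hess g(x)$ is positive definite on $\Ker dg_x$. The proof rests on two propositions.

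\begin{proposition}\label{prop:chart}
Let $m\leq3$, and let $y$ be as in Lemma~\ref{lem:xstar}. There is a smooth embedding $\zeta$ of a neighborhood of $\Delta$ into $A$ such that $\zeta(\Delta)$ is convex and every $y_i\circ\zeta^{-1}$ is level-convex on $\zeta(\Delta)$.
\end{proposition}

\begin{proposition}\label{prop:extend}
Let $f:\R^n\to\R^m$ be smooth and coercive, where $m$ is arbitrary. Let $\psi:O\to\R^n$ be a smooth embedding of an open set $O\subset\R^n$, and let $C\subset O$ be compact and convex. Suppose that $\psi(C)$ is the set of KKT points of $f$, and that every $f_i\circ\psi$ is level-convex on $C$. Then, $f$ has a strongly convex reparametrization.
\end{proposition}

We deduce Theorem~\ref{thm:main} from them. Suppose (2). Every KKT point of a strongly convex mapping is a Pareto optimum, so the reparametrization satisfies (D1) and (D2). By Remark~\ref{rem:invariance}, $f$ is definite.

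Conversely, let $f$ be definite. We may assume that it is normalized. In the chart $(\zeta(w),\xi)$ given by Lemma~\ref{lem:normal} and Proposition~\ref{prop:chart}, the KKT points form the convex set $C=\zeta(\Delta)\times\{0\}$. The objectives $y_i\circ\zeta^{-1}+\norm{\xi}^2$ are level-convex on $C$. Proposition~\ref{prop:extend} gives a strongly convex reparametrization, which satisfies the rank assumption by (D1).

\begin{proof}[Proof of Proposition~\ref{prop:extend}]
The idea is to compress the whole exterior of a convex neighborhood of $C$ into a thin collar, along a flow which increases all objectives.

First, we construct the flow. By Lemma~\ref{lem:finsler}, after replacing $f_i$ by $e^{\lambda f_i}$ and shrinking $O$, we may assume that every $f_i\circ\psi$ has positive definite Hessian on $O$. We identify $O$ with $\psi(O)$, and take all Hessians in the coordinates of $O$. Choose $\alpha,\ep>0$ and a smooth function $\rho$ with $\Hess\rho(v,v)\geq\alpha\norm{v}^2$ and
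\[
C\subset\{\rho<-2\ep\},\qquad\{\rho\leq2\ep\}\subset O.
\]
For example, mollify the distance to $C$, add a small multiple of $\norm{x}^2$, and subtract $3\ep$. Set $B=\{\rho\leq0\}$ and $N=\{|\rho|\leq2\ep\}$. Note that $d\rho\neq0$ on $N$.

Suppose that $\sum_iw_i\,df_i+w_0\,d\rho=0$ at some $x\in N$, with non-negative coefficients which are not all zero. Then, $(w_1,\ldots,w_m)\neq0$, and $x$ is the unique minimizer of $\sum_iw_if_i$ on the convex set $\{\rho\leq\rho(x)\}$. This is impossible, since a global minimizer of that function lies in $C$. By Gordan's theorem and a partition of unity, there is a smooth vector field $V$ on the complement of $C$ such that $Vf_i>0$ for all $i$, and $V\rho>0$ on $N$. Multiplying by a positive function, we arrange that $V\rho=1$ on $N$ and that $V$ is bounded outside $B$.

Let $\Psi_t$ be the flow of $V$. Orbits cross $\partial B$ only outward, and then exist for all positive time. The backward orbit of a point outside $B$ stays in a compact sublevel set of $f_1$, where $Vf_1$ has a positive lower bound off $\Int B$. Hence, this orbit reaches $\partial B$. Therefore,
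\begin{equation}\label{eq:collar}
\partial B\times[0,\infty)\to\R^n-\Int B,\qquad(b,t)\mapsto\Psi_t(b)
\end{equation}
is a diffeomorphism.

Second, we estimate Hessians. For $i\in M$, $0\leq\rho(x)\leq\ep$ and $\tau\geq0$, set $G(x,\tau)=f_i(\Psi_\tau(x))$. Then, $G_\tau>0$. There are $c,\tau_0>0$, independent of $i$, such that $\Hess f_i\geq c$ on $B$, and $G_{xx}\geq c$ for $\tau\leq\tau_0$. For a function $\sigma$ with $\sigma,\sigma'\geq0$, the Hessian of $F(x)=G(x,\sigma(\rho(x)))$ satisfies
\begin{align*}
\Hess F(v,v)&=G_{xx}(v,v)+\sigma'G_\tau\Hess\rho(v,v)+2\sigma'G_{x\tau}(v)\,d\rho(v)\\
&\qquad+(\sigma''G_\tau+\sigma'^2G_{\tau\tau})\,d\rho(v)^2\\
&\geq G_{xx}(v,v)+\frac{\alpha}{2}\sigma'G_\tau\norm{v}^2
+\Big(\sigma''G_\tau+\sigma'^2G_{\tau\tau}-\frac{2\sigma'\norm{G_{x\tau}}^2}{\alpha G_\tau}\Big)d\rho(v)^2.
\end{align*}
Since $x$ ranges over a compact set, there is a positive continuous function $K$ on $[0,\infty)$ such that $\Hess F\geq c$ for every $i$, provided that
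\begin{equation}\label{eq:sigma}
\sigma''\geq K(\sigma)(\sigma'+\sigma'^2),\qquad\text{and}\qquad\sigma'\geq K(\sigma)\ \text{ whenever }\sigma\geq\tau_0.
\end{equation}

Finally, we choose $\sigma$. Take a positive smooth function $p$ on $(0,\infty)$ such that $p(\tau)=\tau(\log\tau)^2$ near $0$ and
\[
p'\geq K(1+p),\qquad p\geq K\ \text{ on }[\tau_0,\infty),\qquad s_1:=\int_0^\infty\frac{d\tau}{p(\tau)}\leq\ep.
\]
This is possible because the derivative of $\tau(\log\tau)^2$ tends to $\infty$ at $0$, and $1/(\tau(\log\tau)^2)$ is integrable at $0$. We keep this formula on a short initial interval and let $p$ grow sufficiently fast afterward. Define $\sigma$ on $(0,s_1)$ by $s=\int_0^{\sigma(s)}d\tau/p(\tau)$, and set $\sigma(s)=0$ for $s\leq0$. Since $\sigma(s)=e^{-1/s}$ for small $s>0$, the function $\sigma$ is smooth. It satisfies $\sigma'=p(\sigma)$ for $s>0$, and hence \eqref{eq:sigma}. Moreover, $\sigma(s)\to\infty$ as $s\to s_1$.

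On the convex set $\Omega=\{\rho<s_1\}$, let $\varphi(x)=x$ for $x\in B$, and $\varphi(x)=\Psi_{\sigma(\rho(x))}(x)$ for $\rho(x)>-\ep$. In the coordinates \eqref{eq:collar}, this mapping is $(b,s)\mapsto(b,s+\sigma(s))$. Thus, $\varphi$ is a diffeomorphism of $\Omega$ onto $\R^n$, and $\Hess(f_i\circ\varphi)\geq c$ on $\Omega$ for all $i$.
\end{proof}

\section{Preliminaries for the proof of Proposition~\ref{prop:chart}}\label{sec:triples}

By \eqref{eq:y}, $dy_w$ is an isomorphism onto $w^\perp$. Hence, the only critical point of $y_i$ in $\Delta$ is $e_i$. It is the unique minimizer of $y_i$, and it is non-degenerate. If $m\leq2$, we have $\dim A\leq1$, and we can take the identity as $\zeta$. In this section and the next, we assume that $m=3$. Subtracting constants, we also assume that $y_i(e_i)=0$.

The letters $i,j,l$ always denote the indices $1,2,3$ in some order. Let $E_i=\{w\in\Delta\mid w_i=0\}$ be the edge opposite $e_i$, and let $E_i^\circ$ be this edge without its endpoints. Along $E_l$, traversed from $e_i$ to $e_j$, \eqref{eq:y} gives
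\begin{equation}\label{eq:edge}
(y_i',y_j')=a\,(w_j,-w_i)\quad\text{with }a>0.
\end{equation}

Define a smooth vector field $D_{ij}=-D_{ji}$ near $\Delta$ by
\[
D_{ij}y_i=w_j,\qquad D_{ij}y_j=-w_i,\qquad D_{ij}y_l=0.
\]
It is tangent to the level curves of $y_l$ and vanishes only at $e_l$. By \eqref{eq:y},
\begin{equation}\label{eq:turn}
w_i\,D_{ij}w_j-w_j\,D_{ij}w_i>0\quad\text{on }\Delta-\{e_l\}.
\end{equation}
In particular, $D_{ij}w_j>0$ on $E_j-\{e_l\}$, and $D_{ij}w_i<0$ on $E_i-\{e_l\}$. A non-constant orbit stays away from $e_l$, since $y_l$ is constant on it. By \eqref{eq:turn}, $w_j/(w_i+w_j)$ increases along it at a rate bounded below, so it leaves $\Delta$ in finite time in both directions. Consequently, the forward $D_{ij}$-orbit of an interior point has a first boundary point, which we call its \emph{exit point}. This point lies in
\[
\partial\Delta-E_j=E_i^\circ\cup\{e_j\}\cup E_l^\circ.
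\]

Set $\mu=dy_1\wedge dy_2+dy_2\wedge dy_3+dy_3\wedge dy_1$. The cross product of two vectors in $w^\perp$ is a multiple of $w$. Hence, $\mu$ is an area form, and for cyclic $(i,j,l)$ we have
\begin{equation}\label{eq:mu}
dy_i\wedge dy_j=w_l\,\mu,\qquad\mu(D_{ij},\cdot)=-dy_l,\qquad dk\wedge dy_l=-(D_{ij}k)\,\mu
\end{equation}
for any smooth function $k$.

\begin{definition}
A triple $k=(k_1,k_2,k_3)$ of smooth functions is \emph{balanced} if
\[
D_{23}k_1=D_{31}k_2=D_{12}k_3.
\]
By \eqref{eq:mu}, this means that the forms $k_i\,dy_i-k_j\,dy_j$ are closed. A triple of smooth functions on $\Delta$ is \emph{admissible} if each $k_i$ is non-negative and vanishes near $E_i\cup\{e_i\}$.
\end{definition}

Our aim in this section is to find a positive balanced triple such that
\begin{equation}\label{eq:order}
k_iy_i'>k_ly_l'>k_jy_j'\quad\text{along $E_l^\circ$, traversed from $e_i$ to $e_j$}.
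\end{equation}
This condition is unchanged when $i$ and $j$ are exchanged. The difficulty is that $y_l$ may oscillate along $E_l$. We use triples supported near trivalent trees of level curves, in which a level curve of $y_l$ branches before it can reach $E_l$. They are curved and smoothed analogues of the honeycombs of Knutson and Tao \cite{KT}.

\begin{lemma}\label{lem:tree}
For any $a\in E_j^\circ$ and any $l\neq j$, there is an admissible balanced triple $k$ with $k_l(a)>0$.
\end{lemma}

\begin{proof}
Call a smooth function $\omega\geq0$ on $\Delta$ an \emph{$(i,j)$-source} if some admissible triple satisfies
\[
D_{ij}k_l-\omega=D_{jl}k_i=D_{li}k_j.
\]
Call $x\in\Int\Delta$ \emph{$(i,j)$-good} if it has a neighborhood such that every smooth $\omega\geq0$ supported there is an $(i,j)$-source. We have three rules.

\smallskip
(a) \emph{If the exit point of the $D_{ij}$-orbit of $x$ lies in $E_i^\circ$, then $x$ is $(i,j)$-good.} Indeed, the orbit crosses $E_i^\circ$ transversally. Take a thin flow box around the orbit arc which ends outside $\Delta$. Let $k_l$ be the integral of $\omega$ along the orbits in this box, extended by zero, and let $k_i=k_j=0$.

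\smallskip
(b) \emph{If an $(i,j)$-good point $x'$ lies on the $D_{ij}$-orbit of $x$, between $x$ and the exit point, then $x$ is $(i,j)$-good.} Indeed, integrate $\omega$ as in (a), and multiply by a function of the flow time which decreases from $1$ to $0$ near $x'$. We obtain $k_l\geq0$, supported in $\Int\Delta$, with $D_{ij}k_l=\omega-\omega'$, where $\omega'\geq0$ is supported near $x'$. It remains to add a triple for the source $\omega'$.

\smallskip
(c) \emph{If $x$ is $(i,l)$-good and $(l,j)$-good, then it is $(i,j)$-good.} Indeed, consider the vector $(D_{jl}k_i,D_{li}k_j,D_{ij}k_l)$ modulo $\R\one$. It is $(0,-\omega,0)$ for a triple exhibiting $\omega$ as an $(i,l)$-source, and $(-\omega,0,0)$ for a triple exhibiting $\omega$ as an $(l,j)$-source. The sum is congruent to $(0,0,\omega)$.

\smallskip
We claim that every $x\in\Int\Delta$ is $(i,j)$-good. Let $b$ be the exit point of its $D_{ij}$-orbit, and let $x'$ denote a point of the orbit shortly before $b$. If $b\in E_i^\circ$, we apply (a).

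Suppose that $b=e_j$. Along the $D_{il}$-orbit of $x'$, the function $y_j$ is constant and smaller than $\min_{E_j}y_j$. Hence, its exit point is not in $E_j$, and must lie in $E_i^\circ$. Along the $D_{lj}$-orbit of $x'$, the function $y_l$ increases strictly from $y_l(x')=y_l(e_j)$, which equals $\max_{E_i}y_l$ by \eqref{eq:edge}. Hence, its exit point is not in $E_i$, and must lie in $E_l^\circ$. By (a), (c) and (b), $x$ is $(i,j)$-good.

Thus, if $x$ is not $(i,j)$-good, then $b\in E_l^\circ$. Since $D_{lj}$ points transversally outward at $b$, the point $x'$ is $(l,j)$-good by (a). By (b) and (c), it is not $(i,l)$-good. We can now repeat the argument from $x'$, with $j$ and $l$ exchanged. We obtain an infinite path made of orbit arcs of $D_{ij}$ and $D_{il}$ alternately. Its corners $x_1,x_2,\ldots$ can be taken as close as we wish to $E_l,E_j,E_l,\ldots$, respectively.

The function $y_i$ increases along this path. Hence, the path lies in the compact set $\{y_i\geq y_i(x)\}$, where $w_j+w_l\geq3\gamma$ for some $\gamma>0$. Choose the corners so that $w_l<\gamma$ at the odd ones and $w_j<\gamma$ at the even ones. Along each $D_{il}$-arc, $w_l$ passes from below $\gamma$ to above $2\gamma$, and $D_{il}y_i=w_l$. Therefore, $y_i$ increases by at least $\gamma^2/\max_\Delta|D_{il}w_l|$ along each such arc. This contradicts the boundedness of $y_i$, and the claim follows.

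Finally, $D_{ij}$ points transversally inward at $a$. In a short flow box at $a$, let $k_l$ be the product of a bump function of $y_l$ and a function of the flow time which decreases from $1$ to $0$. We can arrange that $k_l(a)>0$ and $D_{ij}k_l=-\omega$ on $\Delta$, where $\omega\geq0$ is supported arbitrarily close to a fixed interior point. By the claim, $\omega$ is an $(i,j)$-source. Adding the corresponding triple gives an admissible balanced triple.
\end{proof}

\begin{lemma}\label{lem:vertex}
There is a positive balanced triple $k^0$ on $\Delta$, constant near each vertex, with the following property. Whenever $E_l$ is traversed from $e_i$ to $e_j$, we have $k^0_ly_l'>k^0_jy_j'$ at $e_i$.
\end{lemma}

\begin{proof}
We modify the triple $(1,1,1)$ in disjoint neighborhoods of the vertices. It suffices to describe this at $e_1$. There, $dy_1=0$ and $dy_p=-\sum_qa_{pq}\,dw_q$, where $p,q\in\{2,3\}$. The matrix $(a_{pq})$ is symmetric, because the exterior derivative of the equality in \eqref{eq:y} is $\sum_pdw_p\wedge dy_p=0$. It is positive definite by the inequality in \eqref{eq:y}. The required inequalities are
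\[
k^0_2a_{22}>k^0_3a_{23},\qquad k^0_3a_{33}>k^0_2a_{23}.
\]
Both hold if $k^0_2/k^0_3=\theta:=\sqrt{a_{33}/a_{22}}$ at $e_1$. By symmetry, we may assume that $\theta\geq1$.

Fix a small $\delta>0$, and use the coordinates $t_p=y_p-y_p(e_1)$ $(p=2,3)$ near $e_1$. Let $0\leq\chi\leq1$ be a cutoff function on $\R$ with small support, equal to $1$ near $0$. Let $b$ be a smooth compactly supported function on $\R$ such that $b'\geq-1/2$, and $b'=\theta-1$ near $0$. Replacing $b(t)$ by $s\,b(t/s)$ with small $s>0$, we may assume that $v=b(t_2)\chi(t_3)$ is supported in $\{y_1<\delta\}$ and that $|\partial v/\partial t_3|\leq1/2$. Set
\[
k^0_2=1+\frac{\partial v}{\partial t_2},\qquad k^0_3=1-\frac{\partial v}{\partial t_3}.
\]
These functions are positive, and equal $\theta$ and $1$ near $e_1$. The form $k^0_2\,dy_2-k^0_3\,dy_3$ is closed. Thus, $\omega:=D_{31}k^0_2=D_{12}k^0_3$, and $\omega$ has compact support in $\Delta\cap\{0<y_1<\delta\}$.

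This region does not meet $E_1$, and $y_1$ is injective on $E_3$. Hence, each level set of $y_1$ in it is a single $D_{23}$-orbit, running from $E_3^\circ$ to $E_2^\circ$ and transverse to both. Solve $D_{23}k^0_1=\omega$ with initial value $1$ on $E_3$. Adding a suitable function of $y_1$ with compact support in $(0,\delta)$ makes $k^0_1$ positive and preserves the equation.
\end{proof}

\begin{lemma}\label{lem:triple}
There is a positive balanced triple $k$ on $\Delta-\{e_1,e_2,e_3\}$ which satisfies \eqref{eq:order} and, near each vertex $e_i$, has the form
\[
k_i=k^0_i+\frac1{y_i},\qquad k_j=k^0_j,\qquad k_l=k^0_l.
\]
\end{lemma}

\begin{proof}
Let $\chi\geq0$ be a cutoff function, equal to $1$ near $0$, such that $\chi(y_i)$ vanishes near $E_i$ for each $i$. The triple $(k^0_i+\chi(y_i)/y_i)_i$ is balanced. It satisfies \eqref{eq:order} near the endpoint $e_i$ of $E_l$. Indeed, the first inequality holds because $y_i'/y_i\to\infty$, and the second holds by Lemma~\ref{lem:vertex}. By symmetry, the same is true near $e_j$.

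It remains to achieve \eqref{eq:order} on a compact subset of each $E_l^\circ$. By Lemma~\ref{lem:tree}, some finite sum of admissible balanced triples has $k_i,k_j>0$ on that subset, for every $l$. This sum has $k_l=0$ on $E_l$ and vanishes near the vertices. By \eqref{eq:edge}, it is enough to add a large multiple of it.
\end{proof}

\section{Proof of Proposition~\ref{prop:chart}}\label{sec:chart}

From now on, $(i,j,l)$ is a cyclic permutation of $(1,2,3)$. We construct $\zeta$ in homogeneous coordinates.

\begin{lemma}\label{lem:criterion}
Suppose that a smooth mapping $P:\Delta\to(0,\infty)^3$ satisfies the following.
\begin{enumerate}
\item[(P1)] The $2$-form $(v,v')\mapsto\det(P,dP(v),dP(v'))$ is a positive multiple of $\mu$.
\item[(P2)] $\det(P,P',P'')>0$ along the $D_{ij}$-orbits, at every point of $\Delta-\{e_l\}$.
\item[(P3)] $\det(P,P',P'')>0$ along the closed edge $E_l$, traversed from $e_i$ to $e_j$.
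\end{enumerate}
Then, a smooth extension of $\zeta=P/(P_1+P_2+P_3)$ has the properties in Proposition~\ref{prop:chart}.
\end{lemma}

\begin{proof}
Multiplying $P$ by a positive function multiplies these determinants by its cube. Thus, we may assume that $P=\zeta$. Orient $\Delta$ by $\mu$, and the target plane $A$ by $\det(\zeta,\cdot,\cdot)$. By (P1), $\zeta$ is an orientation-preserving immersion, and we use it as a local chart.

Along an orbit $\gamma$ of $D_{ij}$, we have $\Hess y_l(\gamma',\gamma')=-dy_l(\gamma'')=\mu(\gamma',\gamma'')$ in this chart, by \eqref{eq:mu}. This is positive by (P2). At $e_l$, the function $y_l$ has a non-degenerate minimum. Hence, $y_l$ is level-convex everywhere.

On $E_1^\circ$, the field $D_{12}$ points outward, and $\mu(D_{12},\cdot)=-dy_3$ is positive in the direction from $e_2$ to $e_3$. Therefore, the boundary orientation is $e_1\to e_2\to e_3\to e_1$. By (P3), the curve $\zeta|_{\partial\Delta}$ turns left along each edge. Since $\zeta$ is an immersion at the vertices, its three exterior angles lie in $(0,\pi)$. Its total turning is $2\pi$ by the Gauss--Bonnet theorem for the pulled-back flat metric. Thus, it is a simple closed curve bounding a convex region.

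The number of preimages of a point off this curve equals its winding number, which is $1$ inside and $0$ outside. Since $\zeta$ is open on $\Int\Delta$, no interior point is mapped to the curve. Hence, $\zeta$ maps $\Delta$ bijectively onto the convex region, and any smooth extension is an embedding near $\Delta$.
\end{proof}

We compute the determinants for $P=(e^{\lambda u_1},e^{\lambda u_2},e^{\lambda u_3})$, where $\lambda>0$ and
\begin{equation}\label{eq:u}
du_p-du_q=k_p\,dy_p-k_q\,dy_q\qquad(p,q\in\{1,2,3\})
\end{equation}
for positive functions $k_p$. By \eqref{eq:mu}, the form in (P1) is
\[
\lambda^2P_1P_2P_3\,(k_1k_2w_3+k_2k_3w_1+k_3k_1w_2)\,\mu,
\]
so (P1) holds. Along any curve, set $\alpha=u_i'-u_l'$ and $\beta=u_l'-u_j'$. Then,
\begin{equation}\label{eq:det}
\det(P,P',P'')=\lambda^2P_1P_2P_3\big[\lambda\alpha\beta(\alpha+\beta)+\beta\alpha'-\alpha\beta'\big].
\end{equation}
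Along a $D_{ij}$-orbit, we have $\alpha=k_iw_j$ and $\beta=k_jw_i$, and the bracket equals
\begin{equation}\label{eq:bracket}
k_ik_j(w_iw_j'-w_jw_i')+w_iw_j\big(k_j(k_i'+\lambda k_i^2w_j)+k_i(-k_j'+\lambda k_j^2w_i)\big).
\end{equation}
The first term is positive away from $e_l$ by \eqref{eq:turn}.

\begin{lemma}\label{lem:product}
Suppose that, on an open subset of $\Delta$, the mapping $P$ equals $(h_1(y_1),h_2(y_2),h_3(y_3))$ up to a common smooth positive factor, where $h_p>0$, $h_p'>0$ and $h_p''\geq0$. Then, {\rm(P1)} and {\rm(P2)} hold there.
\end{lemma}

\begin{proof}
We have \eqref{eq:u} with $\lambda=1$ and $k_p=h_p'/h_p$. In \eqref{eq:bracket}, both $k_i'+k_i^2w_j=w_jh_i''/h_i$ and $-k_j'+k_j^2w_i=w_ih_j''/h_j$ are non-negative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chart}]
Let $k$ be given by Lemma~\ref{lem:triple}. The triple $(k_p-1/y_p)_p$ is smooth and balanced on all of $\Delta$. Integrating the corresponding closed forms, we obtain smooth functions $\widetilde u_p$ on $\Delta$ such that $u_p=\log y_p+\widetilde u_p$ satisfies \eqref{eq:u} away from the vertices. Choose disjoint compact neighborhoods $N_p$ of the vertices $e_p$, near which $k^0$ is constant and $k$ has the form in Lemma~\ref{lem:triple}.

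First, we choose $\lambda$. Set $P_p=e^{\lambda u_p}=y_p^\lambda e^{\lambda\widetilde u_p}$. Along a $D_{ij}$-orbit, $\alpha\beta(\alpha+\beta)$ is non-negative and vanishes only if $w_iw_j=0$. At such a point, $\beta\alpha'-\alpha\beta'>0$ by \eqref{eq:bracket}. By Lemma~\ref{lem:finsler}, (P2) holds on the closure of $\Delta-\bigcup_pN_p$ for all large $\lambda$.

Along $E_l^\circ$, we have $\alpha,\beta>0$ by \eqref{eq:order}. In terms of the distance $s$ from $e_i$, the function $y_i$ is $s^2$ times a positive smooth function. Hence, $\alpha-2/s$ is smooth at $s=0$. Moreover, $\beta$ is smooth and positive at $s=0$ by Lemma~\ref{lem:vertex}. Thus, $\alpha\beta(\alpha+\beta)$ is bounded below by a positive multiple of $s^{-2}$, while $\beta\alpha'-\alpha\beta'=O(s^{-2})$. The same holds at $e_j$, with the roles of $\alpha$ and $\beta$ exchanged. Therefore, \eqref{eq:det} is positive on all of $E_l^\circ$ for all large $\lambda$. Fix an integer $\lambda\geq2$ which is large enough for both purposes.

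Second, we correct $P$ at the vertices. Let $\chi_p\geq0$ be a smooth function which equals $1$ near $N_p$ and $0$ near the other two neighborhoods. For $\eta,\eta'>0$, set
\[
\widehat P_p=\big(y_p^\lambda+(\eta y_p+\eta')\chi_p\big)e^{\lambda\widetilde u_p}>0.
\]
Near $N_1$, up to a common smooth positive factor and positive constant factors in the components,
\begin{equation}\label{eq:corner}
\widehat P=\big((y_1^\lambda+\eta y_1+\eta')e^{\lambda c_1y_1},\ e^{\lambda c_2y_2},\ e^{\lambda c_3y_3}\big),\qquad c_p=k^0_p(e_1)>0.
\end{equation}
By Lemma~\ref{lem:product}, (P1) and (P2) hold on $N_1$, and similarly on $N_2$ and $N_3$. On the closure of the complement, (P1), (P2) and (P3) hold for small $\eta,\eta'$ by continuity.

It remains to check (P3) in the $N_p$. Along either edge in $N_1$, the determinant for \eqref{eq:corner} is linear in the first component, so it has the form $\kappa_0+\eta\kappa_1+\eta'\kappa_2$. We have shown that $\kappa_0>0$ except at $e_1$, and $\kappa_0(e_1)\geq0$ by continuity. At $e_1$, we have $y_1=y_1'=0$ and $y_1''>0$, and hence
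\[
\kappa_1(e_1)=\lambda\,y_1''\,e^{\lambda(c_2y_2+c_3y_3)}\,(c_3y_3'-c_2y_2').
\]
By Lemma~\ref{lem:vertex}, this is positive both for $E_3$, traversed from $e_1$ to $e_2$, and for $E_2$, traversed from $e_3$ to $e_1$. Therefore, $\kappa_0+\eta\kappa_1>0$ on both closed edges in $N_1$ for all small $\eta>0$. The other vertices are treated in the same way. Fixing a small $\eta$ and then a small $\eta'$, we obtain (P3). Lemma~\ref{lem:criterion} applies to $\widehat P$, which completes the proof of Proposition~\ref{prop:chart} and of Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:four}}\label{sec:four}

The obstruction is that two segments joining different vertices of a triangle to the opposite sides must meet. For other obstructions to realizing a configuration of sets by convex sets, see \cite{LSW}.

First, we construct an auxiliary definite mapping. Let $S\subset\R^m$ consist of the five points whose first four coordinates are
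\begin{gather*}
r=(60,60,-1,-1),\qquad s=(-6,7,-2,40),\qquad t=(7,-6,40,-2),\\
q=(2,-1,-1,70),\qquad p=(-1,2,70,-1),
\end{gather*}
and whose remaining coordinates equal the first one. The displayed list is symmetric under the exchange $1\leftrightarrow2$, $3\leftrightarrow4$ of coordinates. Every $a\in S$ satisfies
\begin{equation}\label{eq:linear}
a_1+a_2\geq1,\qquad-a_1+2a_2+2a_3+a_4\geq56,\qquad-a_1+66a_3\geq-126.
\end{equation}
The left-hand sides are positive at $\one$. Hence, \eqref{eq:linear} holds on $\operatorname{conv}S+[0,\infty)\one$.

Identify $\R^n$ with $A\times\R^{n-m+1}$. For $\ep>0$, set $\theta_a(w)=e^{-w\cdot a/\ep}/\sum_{b\in S}e^{-w\cdot b/\ep}$ and
\[
g_i(w,\xi)=\sum_{a\in S}\theta_aa_i+\ep\sum_{a\in S}\theta_a\log\theta_a+\ep\norm{w-e_i}^2+\norm{\xi}^2.
\]
For $\xi=0$, this is an instance of the construction of a proper scoring rule from a concave function \cite{Savage}. For a vector $v\neq0$ tangent to $A$, direct differentiation gives
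\[
\sum_iw_i\,dg_i(v)=0,\qquad\sum_iv_i\,dg_i(v)=-\frac1\ep\operatorname{Var}_\theta(v\cdot a)-2\ep\norm{v}^2<0,
\]
where the variance is taken with respect to the probabilities $\theta_a$. Thus, $dg$ maps the tangent space of $A$ isomorphically onto $w^\perp$. It follows that the KKT pairs are exactly $((w,0),w)$ with $w\in\Delta$, and that (D1) holds. Differentiating the first identity gives $\sum_iw_i\Hess g_i(v,v)=-\sum_iv_i\,dg_i(v)>0$, so (D2) also holds. Since $g$ is coercive, it is definite.

For $a=r,s,t,q,p$, let $x_a=(w_a,0)$, where $w_a$ is respectively
\[
\tfrac12(e_3+e_4),\qquad e_3,\qquad e_4,\qquad\tfrac12(e_2+e_3),\qquad\tfrac12(e_1+e_4).
\]
The point $a$ is the unique minimizer of $b\mapsto w_a\cdot b$ on $S$. Hence, $g(x_a)\to a$ as $\ep\to0$.

Second, consider the compact sets
\[
W_s=\{g_3\leq0,\ g_1\geq0,\ g_4=41\},\qquad W_t=\{g_4\leq0,\ g_2\geq0,\ g_3=41\}.
\]
On $W_s$, we have $\ep\norm{w-e_3}^2\leq2+\ep\log5$, and so $\ep\norm{w}=O(\sqrt\ep)$. Therefore,
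\[
g=\sum_a\theta_aa+(\ep\norm{w}^2+\norm{\xi}^2)\one+O(\sqrt\ep)
\]
uniformly on $W_s$. By \eqref{eq:linear}, up to errors $O(\sqrt\ep)$, we have on $W_s$
\[
g_1\geq s_1+6,\quad g_2\geq s_2+\tfrac12,\quad g_3\geq s_3+\tfrac1{11},\quad g_4=s_4+1,\quad g_i=g_1\ \ (i\geq5).
\]
The same argument applies to $W_t$ and $t$. Fix $\ep$ so small that $2\ep\log5<1/2$, that $\norm{g(x_a)-a}<1/20$ for all $a\in S$, and that
\[
g>s+\tfrac1{20}\one\ \text{ on }W_s,\qquad g>t+\tfrac1{20}\one\ \text{ on }W_t.
\]

Third, we define $f$. Let $\chi$ be a smooth non-decreasing function which is zero on $(-\infty,0]$ and positive on $(0,\infty)$. For $a=s,t$, set $\Theta_a=\prod_{i\in M}\chi(g_i-a_i-1/20)$. Define
\[
f_3=g_3+K\Theta_s,\qquad f_4=g_4+K\Theta_t,\qquad f_i=g_i\quad(i\neq3,4),
\]
where $K>0$ is so large that $f_3>0$ on $W_s$ and $f_4>0$ on $W_t$. Each $d\Theta_a$ is a non-negative combination of the $dg_i$. Hence, a KKT point $x$ of $f$ is a KKT point of $g$, and so a Pareto optimum of $g$ by Theorem~\ref{thm:simplicial}. Since $g(x_a)<a+\frac1{20}\one$, the point $x$ lies outside the closed set $\{g\geq a+\frac1{20}\one\}$ for $a=s,t$. Thus, $f=g$ near $x$, and $f$ is definite.

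Both $\Theta_s$ and $\Theta_t$ vanish at $x_p$, $x_q$ and $x_r$. We have obtained the following.
\begin{enumerate}
\item[(i)] $f_1+f_2\geq1-2\ep\log5>1/2$ everywhere.
\item[(ii)] $f_3,f_4<0$ at $x_r$; \ $f_2,f_3<0$ at $x_q$; \ $f_1,f_4<0$ at $x_p$.
\item[(iii)] $\max\{f_3,-f_1\}>0$ on the compact set $\{g_4=41\}$, which meets every path from $x_r$ to $x_q$.
\item[(iv)] $\max\{f_4,-f_2\}>0$ on the compact set $\{g_3=41\}$, which meets every path from $x_r$ to $x_p$.
\end{enumerate}
Choose $\delta>0$ so that any $\widetilde f$ as in the theorem satisfies $\widetilde f_1+\widetilde f_2>0$ and the inequalities in (ii)--(iv).

Finally, suppose that the four sets $U_i=\{\widetilde f_i\circ\varphi\leq0\}$ are convex. Choose preimages $\hat p,\hat q,\hat r$ of $x_p,x_q,x_r$ under $\varphi$. By (ii), the segment $[\hat r,\hat q]$ lies in $U_3$. By (iii), it contains a point $\hat s\in U_1$. Similarly, $[\hat r,\hat p]$ contains a point $\hat t\in U_2$. The segments $[\hat p,\hat s]\subset U_1$ and $[\hat q,\hat t]\subset U_2$ meet, even if the triangle $\hat p\hat q\hat r$ is degenerate. This contradicts $\widetilde f_1+\widetilde f_2>0$. \qed

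\section{Proof of Theorem~\ref{thm:generic}}\label{sec:generic}

Every $f+\pi$ is coercive. By Theorem~\ref{thm:simplicial}, (2) implies (1). The existence of a strongly convex reparametrization also implies (1). In view of Theorem~\ref{thm:main}, it is enough to prove that (1) implies (2) for almost every $\pi$.

The $m\times n$ matrices of rank at most $m-2$ form finitely many manifolds of codimension at least $2(n-m+2)>n$. The mappings $T-df_x$, with $T$ in these manifolds and $x\in\R^n$, therefore form a null set. Thus, as in \cite{HHIKT,HI}, almost every $\pi$ satisfies
\begin{equation}\label{eq:rank}
\rank d(f+\pi)_x\geq m-1\quad\text{for all }x\in\R^n.
\end{equation}
This gives (D1).

To obtain (D2), fix a non-empty $I\subset M$, and let $w$ range over the relative interior of $\Delta_I$. Write $\ell_i=d(f_i+\pi_i)_x$. The Hessian $H=H(x,w)$ does not depend on $\pi$. Set
\begin{align*}
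Y&=\Big\{(x,w,\pi)\ \Big|\ \sum_iw_i\ell_i=0\Big\},\\
Z&=\{(x,w,v,\pi)\mid(x,w,\pi)\in Y,\ \norm{v}=1,\ \ell_i(v)=0\ (i\in I)\}.
\end{align*}
The defining equations are linear in the $\ell_i$, of constant ranks $n$ and $n+|I|-1$. Hence, $Y$ and $Z$ are affine bundles over the spaces of $(x,w)$ and $(x,w,v)$, respectively. On $Z$, set $Q=H(v,v)$. Where $Q=0$ and $Hv\neq0$, the derivative of $Q$ in $v$ along the unit sphere is non-zero. Therefore, $Z'=\{Q=0,\ Hv\neq0\}$ is a regular hypersurface of $Z$. By Sard's theorem, almost every $\pi$ is a regular value of the projections of $Y$ and $Z'$ to $\mathcal L(\R^n,\R^m)$, for all $I$. Fix such a $\pi$ satisfying \eqref{eq:rank} and (1). We must show that $Q>0$ on the fiber $Z_\pi$.

First, $Q\geq0$ on $Z_\pi$. Indeed, by \eqref{eq:rank}, the image of $(\ell_i)_{i\in I}$ is the hyperplane $w^\perp\subset\R^I$. Hence, there is $a\in\R^n$ with $\ell_i(a)=Q-\Hess f_i(v,v)$ for all $i\in I$. Along the curve $x+tv+t^2a/2$, each $f_i+\pi_i$ with $i\in I$ changes by $Qt^2/2+O(t^3)$. Thus, $Q<0$ would contradict (1).

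Now, suppose that $Q=0$ at a point of $Z_\pi$. Since $\pi$ is a regular value for $Y$, the mapping $(\dot x,\dot w)\mapsto H(\dot x,\cdot)+\sum_{i\in I}\dot w_i\ell_i$ is onto $(\R^n)^*$. If $Hv=0$, every element of its image would vanish at $v$. Hence, the point lies in $Z'$. Since $\pi$ is a regular value for $Z'$, the fiber $Z_\pi$ is a manifold near this point and is transverse to $Z'$ in $Z$. Therefore, $Q$ changes sign on $Z_\pi$, which is a contradiction. \qed

\end{document}
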